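# A Short Proof of End-to-End Calibration for Monitors of Verification Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A verified cyber-physical system is guaranteed to be safe only while the assumptions of its verification hold. The confidence composition (CoCo) framework of Ruchkin et al. therefore predicts safety by monitoring those assumptions. Its main result transfers a monitor's expected and conservative calibration errors from the assumptions to safety. We derive both transfers from one observation: enlarging an event cannot make a monitor more overconfident in it. The proof takes a few lines and needs no lemma. It also lowers the expected-error bound from $e_1+e_2+e_3$ to $\max[e_1,e_2]+e_3$, which is tight. A separate argument strengthens the framework's error bounds for product and average composition without case analysis.

## 1 Introduction

Vehicles and robots with learned controllers can be formally verified before deployment, but the resulting guarantee is conditional. It covers the initial states, dynamics, and sensors that the verifier was told to expect. Once the system is running, its operator needs to know how much that guarantee is still worth.

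The CoCo framework of Ruchkin et al. [1] answers with a *confidence*: an estimated probability that the verification assumptions hold, composed from monitors of the individual assumptions. This number is calibrated to the assumptions and then used to predict safety. The two events differ, because an execution can be safe even though it falls outside the model or violates an assumption.

The key result of [1] is a pair of *end-to-end bounds* on the cost of this substitution (Theorems 6 and 7 there). The conservative calibration error does not grow. The expected calibration error grows by at most $e_1+e_2$, where $e_1$ and $e_2$ quantify the safe behaviors missed by the model and by the assumptions. The original derivation consists of three separate proofs.

We replace them with a single argument about the monitor's *signed* error. This error can only decrease when the target changes from the assumptions to safety. Taking suprema gives one bound, and taking expectations of a monotone function gives the other.

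This paper contributes:

- A short, self-contained proof of both end-to-end bounds, with a smaller constant (Theorem 2).
- Case-free proofs of stronger error bounds for the two composition functions analyzed in [1] (Theorem 1).
- An example in which the new end-to-end bound is attained.

Section 2 fixes the definitions, and Section 3 discusses earlier work. Section 4 gives the results. **The main proof is in Section 4.3 and does not use Section 4.2 or the appendix.** Section 5 examines simplicity and tightness, and Section 6 concludes.

## 2 Background

We recall the parts of the setting of [1] that the results involve.

### 2.1 Verification

A *system* $s$ consists of a controller and sets of initial states, dynamics models, and measurement models. Its executions form a set $\boldsymbol X(s)$ of state traces. A *safety property* $\varphi$ is a predicate on traces.

An *assumption* $A_\psi$, typically a propositional combination of simpler assumptions, restricts the initial states and models. The restricted system $s_{A_\psi}$ thus satisfies $\boldsymbol X(s_{A_\psi})\subseteq\boldsymbol X(s)$. Verification is sound: if it succeeds under $A_\psi$, then every trace of $s_{A_\psi}$ satisfies $\varphi$.

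### 2.2 Confidence Monitoring

All events and random variables live on one probability space, which describes a random execution of the real system. A *monitor* is a random variable $M$ with values in $[0,1]$. Its *overconfidence* in an event $S$ is

$$D_S := M-\Pr(S\mid M),\qquad\text{so that}\qquad \mathbb E[D_S]=\mathbb E[M]-\Pr(S). \tag{1}$$

In this notation, the three errors used in [1] are:

- *Expected calibration error:* $ECE(M,S):=\mathbb E|D_S|$.
- *Maximum calibration error:* $MCE(M,S):=\sup|D_S|$.
- *Conservative calibration error:* $CCE(M,S):=\sup D_S$.

Relations between random variables hold almost surely, and suprema are essential suprema. One may instead fix conditional distributions $\Pr(\cdot\mid M=p)$ and maximize over all $p$, as in the notation of [1]. The main proof is then unchanged. We do not require $M$ to have a density.

## 3 Related Work

Three lines of research bear on this paper: confidence composition, the theory of calibration, and run-time assurance.

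The closest work is [1], to which the framework and the original theorems are due. It contains the only proof of the end-to-end bounds that we know of. We keep two of its ideas: charging the extra error to safe executions that violate the assumption, and dividing those executions according to whether the model contains them. Our composition proofs also keep its comparison with conditional monitor means and its use of conditional covariance.

In calibration theory, $ECE$ can be written as a total variation distance or as a supremum over bounded test functions; see the survey by Gopalan and Hu [2]. Either form implies that changing the target event changes $ECE$ by at most the probability that the two events disagree. We claim no novelty for that stability property, and our proof needs neither characterization. Signed calibration errors are also established [3]. The device of controlling $|t|$ through $t$ and its positive part is familiar from the usual proof of Scheffé's lemma [4].

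In run-time assurance, Cairoli et al. [5] compose conformal monitors of temporal properties, and Mao et al. [6] calibrate learned predictors of safety directly. Those works construct monitors. Here the monitor is given, and we ask what survives a change of its target.

## 4 Bounds on Calibration Errors

We first express the requirements of CoCo as relations between three events. We then bound the error of a composed monitor with respect to the assumptions, and finally with respect to safety.

### 4.1 Model and Assumption Requirements

Let $\boldsymbol x$ be the random trace of the real system $s^*$, and let $\hat s$ be the model that undergoes verification. Define

$$\Phi:=\{\varphi(\boldsymbol x)=\mathsf T\},\qquad B:=\{\boldsymbol x\in\boldsymbol X(\hat s)\},\qquad A:=\{\boldsymbol x\in\boldsymbol X(\hat s_{A_\psi})\}.$$

As in the proof of [1, Theorem 6], $A$ is the event that the assumption holds. Since $A\subseteq B$, the events $A$, $B\setminus A$, and $B^c$ partition the probability space.

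**Definition 1 (Sufficiency).** The assumption is *sufficient* if the verification of $\varphi$ on $\hat s$ succeeds under it. By soundness, this implies $A\subseteq\Phi$.

**Definition 2 (Safety relevance).** Let $e_1,e_2\in[0,1]$. The model is *safety-relevant up to $e_1$* if $\Pr(\Phi\mid B^c)\le e_1$. The assumption is *safety-relevant up to $e_2$* if $\Pr(\Phi\mid B\setminus A)\le e_2$.

These are Definitions 2, 4, and 5 of [1] for a trace $\boldsymbol x\in\boldsymbol X(s^*)$. A requirement conditioned on a null event counts as satisfied.

### 4.2 Error Bounds for Composition Functions

Let $M_1,M_2$ monitor events $A_1,A_2$, and let $M_C=C(M_1,M_2)$ be their composition. For $\varepsilon_1,\varepsilon_2\in[0,1]$, write

$$\mu_i:=\mathbb E[M_i\mid M_C],\qquad \varepsilon:=\varepsilon_1+\varepsilon_2-\varepsilon_1\varepsilon_2 .$$

One estimate handles the miscalibration of the individual monitors for every choice of $C$.

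**Lemma 1 (Conditional conjunction bound).** *If:*

$$A_1\perp A_2\mid M_C,\qquad A_i\perp M_C\mid M_i,\qquad MCE(M_i,A_i)\le\varepsilon_i\qquad(i=1,2)$$

*Then:*

$$\big|\Pr(A_1\cap A_2\mid M_C)-\mu_1\mu_2\big|\le\varepsilon .$$

The proof is in Appendix A.

**Theorem 1 (Product and weighted average).** *Assume the conditions of Lemma 1.*

*(a) If $M_C=M_1M_2$, then:*

$$ECE(M_C,A_1\cap A_2)\le\varepsilon+\sqrt{\operatorname{Var}[M_1]\operatorname{Var}[M_2]},\qquad CCE(M_C,A_1\cap A_2)\le\varepsilon .$$

*(b) If $M_C=w_1M_1+w_2M_2$ with $w_1+w_2=1$, then:*

$$ECE(M_C,A_1\cap A_2)\le\varepsilon+\max[w_1,w_2].$$

The proof is in Appendix B.

The two $ECE$ bounds imply Theorems 2 and 3 of [1]. The hypothesis $\operatorname{Var}(M_i\mid M_C)\le\operatorname{Var}(M_i)$, imposed there for the product, is no longer needed. The $CCE$ bound implies Corollary 5 of [1], whose bound equals $\varepsilon+\frac14\max[0,1-\varepsilon_1-\varepsilon_2]^2$.

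### 4.3 End-to-End Bounds

We now come to the main result. It holds for every monitor $M$, and in particular for any composition of any number of monitors.

**Theorem 2 (End-to-end bounds on $CCE$ and $ECE$).** *Let the assumption be sufficient.*

*(a) Then $CCE(M,\Phi)\le CCE(M,A)$.*

*(b) If, in addition, the model is safety-relevant up to $e_1$, the assumption is safety-relevant up to $e_2$, and $ECE(M,A)\le e_3$, then:*

$$ECE(M,\Phi)\le\max[e_1,e_2]+e_3 .$$

*Proof.* Since $A\subseteq\Phi$, we have $D_\Phi\le D_A$. Taking suprema gives (a).

The function $t\mapsto|t|+t$ is nondecreasing, so $|D_\Phi|+D_\Phi\le|D_A|+D_A$. Take expectations using (1), split $\Phi\setminus A$ along $B$, and apply Definition 2:

$$
\begin{aligned}
ECE(M,\Phi)-ECE(M,A)&\le\Pr(\Phi)-\Pr(A)\\
&=\Pr(\Phi\cap B^c)+\Pr\big(\Phi\cap(B\setminus A)\big)\\
&\le e_1\Pr(B^c)+e_2\Pr(B\setminus A)\;\le\;\max[e_1,e_2].\qquad\blacksquare
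\end{aligned}
$$

Part (a) is Theorem 7 of [1]. Part (b) has the hypotheses of Theorem 6 of [1] and implies its conclusion, because $\max[e_1,e_2]\le e_1+e_2$.

## 5 Evaluation

We assess Theorem 2 with two questions: which steps does its proof eliminate, and can its bound be lowered further?

### 5.1 Comparison of Proofs

The original proof is already elementary. The simplification comes from removing steps in each of its three parts.

**No auxiliary theorem is needed.** Appendix A of [1] bounds $\Pr(\Phi\mid A^c)$ using Bayes' rule and a comparison of $\Pr(B^c)$ with $\Pr(A^c)$. Appendix F then converts the result back into an unconditional probability. We never condition on $A^c$, so both steps disappear. The auxiliary result [1, Theorem 1] becomes a by-product: the last line of our proof also gives $\Pr(\Phi\setminus A)\le\max[e_1,e_2]\Pr(A^c)$.

**No cancellation of joint probabilities is needed.** Appendix F applies the reverse triangle inequality and expands the result into four joint conditional probabilities. Two cancel, and sufficiency eliminates a third. Using sufficiency at the start replaces all of this with one monotone comparison.

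**Conservatism needs no proof of its own.** Appendix G treats $CCE$ by a separate total-probability expansion. Here it follows from the first line of the proof for $ECE$.

### 5.2 Tightness

Part (a) is an equality when $A=\Phi$. For part (b), fix $e_1,e_2,e_3\in[0,1]$, and set $e:=\max[e_1,e_2]$ and $c:=\min[e_3,1-e]$.

Consider a system whose state, apart from time, is an observed real number $u$ that never changes. In the real system, $u$ is uniform on $[0,1]$. Safety means $u<e$, and the sufficient assumption is $u<0$. The model admits $u\in[-1,0)$ if $e_1\ge e_2$, and $u\in[-1,1]$ otherwise. Then $A$ is empty, while $B$ is empty in the first case and certain in the second. Definition 2 holds in both cases.

Let $M$ be the indicator of $\{u>1-c\}$. This event has probability $c$ and is disjoint from $\Phi$. Hence

$$ECE(M,A)=c\le e_3,\qquad ECE(M,\Phi)=c+e=\min\big[1,\ \max[e_1,e_2]+e_3\big].$$

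Apart from the trivial cap at 1, the hypotheses of Theorem 2 therefore allow no better bound in terms of $e_1,e_2,e_3$.

## 6 Discussion and Conclusion

Both end-to-end guarantees of CoCo follow from the inclusion $A\subseteq\Phi$. It lowers overconfidence pointwise, and it raises the expected error by at most the probability of the added executions. Those executions lie in two disjoint regions, so the two relevance errors are weighted by probabilities whose sum is at most one. To improve the worst-case guarantee, a designer must reduce the larger of them or improve the monitor.

The composition bounds also have a practical consequence. Under the independence conditions of [1], the product of two perfectly calibrated monitors is conservative, whereas the earlier bound allowed an error of $1/4$. By Theorem 2(a), the product remains conservative for safety whenever the conjunction is sufficient. Relaxing those independence conditions is a natural next step.

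## Appendix

### A Proof of Lemma 1

Let $p_i:=\Pr(A_i\mid M_C)$, so that $\Pr(A_1\cap A_2\mid M_C)=p_1p_2$. By the tower property and $A_i\perp M_C\mid M_i$,

$$p_i-\mu_i=\mathbb E\big[\Pr(A_i\mid M_i)-M_i\ \big|\ M_C\big].$$

Hence $d_i:=|p_i-\mu_i|\le\varepsilon_i$, which reproves Lemma 1 of [1].

Let $l_i:=\min[p_i,\mu_i]$ and $u_i:=\max[p_i,\mu_i]$. Both $p_1p_2$ and $\mu_1\mu_2$ lie in $[l_1l_2,\,u_1u_2]$. Since $u_2\le1$ and $l_1\le1-d_1$, this interval has length

$$d_1u_2+l_1d_2\;\le\;1-(1-d_1)(1-d_2)\;\le\;1-(1-\varepsilon_1)(1-\varepsilon_2)=\varepsilon.\qquad\blacksquare$$

### B Proof of Theorem 1

Let $G:=M_C-\mu_1\mu_2$. By Lemma 1, the overconfidence of $M_C$ in $A_1\cap A_2$ is within $\varepsilon$ of $G$. Therefore

$$ECE(M_C,A_1\cap A_2)\le\varepsilon+\mathbb E|G|,\qquad CCE(M_C,A_1\cap A_2)\le\varepsilon+\sup G .$$

**Product.** Since $\mathbb E[M_1M_2\mid M_C]=M_C$, we have $G=\mathbb E[(M_1-\mu_1)(M_2-\mu_2)\mid M_C]$. Also, $\mathbb E[(M_i-\mu_i)^2]=\operatorname{Var}[M_i]-\operatorname{Var}[\mu_i]\le\operatorname{Var}[M_i]$. The Cauchy–Schwarz inequality gives

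$$\mathbb E|G|\le\mathbb E\big|(M_1-\mu_1)(M_2-\mu_2)\big|\le\sqrt{\operatorname{Var}[M_1]\operatorname{Var}[M_2]} .$$

Its conditional form gives $M_C=\big(\mathbb E[\sqrt{M_1}\sqrt{M_2}\mid M_C]\big)^2\le\mu_1\mu_2$, so $G\le0$.

**Weighted average.** Conditioning on $M_C$ gives $M_C=w_1\mu_1+w_2\mu_2$. Since $w_1+w_2=1$,

$$G=w_1\,\mu_1(1-\mu_2)+w_2\,\mu_2(1-\mu_1).$$

The coefficients of $w_1$ and $w_2$ are nonnegative and sum to at most $\mu_1+(1-\mu_1)=1$. Thus $|G|\le\max[|w_1|,|w_2|]=\max[w_1,w_2]$, where the equality uses $w_1+w_2>0$. $\blacksquare$
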